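# On the Generic Absence of Fixed Points in Contrastive Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive Divergence (CD) is the standard learning rule for Restricted Boltzmann Machines (RBMs), and it can converge only to a fixed point of its expected update. Regularized CD is known to have a fixed point, but for RBMs the zero weight matrix already provides one. Whether there is a fixed point at which the hidden units have learned distinct features has remained open.

In this paper, we show that on stationary data there is typically none. Take an RBM with at least six hidden units and sufficiently many Gaussian visible units, and augment its training set by random shifts. For almost every training set and every chain length, each fixed point of CD contains a filter that is, up to sign, an exact shifted copy of another filter or of itself. Maximum likelihood has no such restriction. For phase-invariant data and fixed, distinct hidden biases, the zero weight matrix is the only fixed point. We also construct binary RBMs whose only fixed point is zero and unstable.

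## 1 INTRODUCTION

Restricted Boltzmann Machines are used to extract features from images, sounds and other signals, and to initialize deep networks (Hinton and Salakhutdinov, 2006). The gradient of their log likelihood is intractable, so they are usually trained with Contrastive Divergence (Hinton, 2002), which replaces the model distribution by a few steps of Gibbs sampling started at the data.

Sutskever and Tieleman (2010) examined whether this procedure converges. They showed that the CD update is not a gradient, and they made it cycle by adding an artificial regularizer that confines the parameters to a circle. On the positive side, they proved that CD with weight decay has a fixed point. They also pointed out that this says little about RBMs, where a fixed point with zero weights always exists. For CD to converge to anything useful, there must be other fixed points.

We show that the useful fixed points are typically missing when the data are stationary. Shifting all the filters of an RBM by the same amount does not change its likelihood on such data, so the data themselves supply the circle. A gradient has no component along this circle, but the CD update can have one. A fixed point of CD must therefore satisfy more equations than it has unknowns. Our main task is to prove that the extra equation is not a consequence of the others.

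Our results are as follows:

- For almost every shift-augmented training set, CD on an RBM with Gaussian visible units has no fixed point whose filters are in general position. This holds for every chain length and any given amount of weight decay, including none.
- On an open set of training sets, there is a region in which likelihood ascent always converges. For almost all of these training sets, CD remains in the same region and never stops.
- For almost every phase-invariant training set, with suitably fixed hidden biases, the trivial fixed point is the only one. If the data have a direction of large variance, CD fails to converge from almost every initialization.
- There are binary RBMs and training sets for which the fixed point guaranteed by Sutskever and Tieleman is unique, trivial and unstable.

## 2 RELATED WORK

The closest work is that of Sutskever and Tieleman (2010), described above. MacKay (2001) and Carreira-Perpiñán and Hinton (2005) showed that the fixed points of CD can differ from those of maximum likelihood, and the latter found the difference small in experiments. Yuille (2004) gave sufficient conditions for convergence. Jiang et al. (2018) and Glaser et al. (2024) proved consistency and rates for exponential families, which do not include models with hidden units. For Gaussian visible units, Karakida et al. (2016) found stable fixed points shared by CD and maximum likelihood when the hidden units are also Gaussian, or when the data are mixtures of independent sources. Schulz et al. (2010) studied the degradation of the likelihood during training, and Süleymanoğlu (2026) gave conditions under which the weights diverge. We know of no earlier result that excludes fixed points for typical data.

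A *generic* vector field with a continuous symmetry is known to drift along the orbits of the symmetry (Field, 1980; Krupa, 1990). Related motion appears in non-reciprocal physical systems (Fruchart et al., 2021). We borrow this idea, but those theorems perturb the vector field freely, whereas we may choose only the training set. The distinction matters, since no training set makes the likelihood gradient drift. We also borrow two techniques: separating hidden units by the complex poles of the sigmoid (Fefferman, 1994), and a dimension count showing that a number of generic samples about twice the number of parameters suffices (Sontag, 2002).

## 3 PRELIMINARIES

### 3.1 RESTRICTED BOLTZMANN MACHINES

Until section 5.2, the visible vector is $V\in\mathbb R^d$, the hidden vector is $H\in\{0,1\}^m$, and

$$P(V,H)\propto\exp\left(-\tfrac12|V|^2+V^\top WH+V^\top b+H^\top c\right).$$

The columns $w_1,\dots,w_m$ of $W$ are the *filters*. The parameter vector $\theta=(W,b,c)$ has $p=md+d+m$ entries. Given $H$, the visible vector is distributed as $\mathcal N(b+WH,I)$. Given $V$, the hidden units are independent with means $\sigma_j(V)=\sigma(w_j\cdot V+c_j)$, where $\sigma(z)=1/(1+e^{-z})$.

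### 3.2 CONTRASTIVE DIVERGENCE

CD$_k$ draws $V^0$ from the data and samples $H^0,V^1,H^1,\dots,V^k,H^k$ from the conditionals in turn. With decay coefficients $\lambda,\lambda_b\ge0$, its expected update $F(\theta)$ is

$$\begin{aligned}
F_{w_j}&=E[H^0_jV^0]-E[H^k_jV^k]-\lambda w_j\\
F_b&=E[V^0]-E[V^k]-\lambda_b b\\
F_c&=E[H^0]-E[H^k].
\end{aligned}\tag{1}$$

Here the hidden biases are *learned* without decay, as is customary. We also allow them to be *fixed* at a value $c^0$. When counting fixed points, we express this by setting $F_c=c^0-c$.

A *fixed point* is a zero of $F$, and the *CD flow* is $\dot\theta=F(\theta)$. If the flow converges, its limit is a fixed point. The same is true of the iteration $\theta\leftarrow\theta+\eta_tF(\theta)$ with positive steps satisfying $\sum\eta_t=\infty$. If also $\sum\eta_t^2<\infty$, it is almost surely true of the sampled algorithm, because the accumulated noise converges whenever the iterates stay bounded.

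### 3.3 STATIONARY TRAINING SETS

Write $\mathbb R^d$ as a sum of $d/2$ orthogonal planes, and fix positive integer frequencies $\nu_1,\dots,\nu_{d/2}$ with greatest common divisor 1. The *shift* $g_t=e^{tA}$, for $t\in\mathbb R/2\pi\mathbb Z$, rotates the $i$th plane by the angle $\nu_it$. The matrix $A$ is skew-symmetric and invertible.

The frequencies $1,2,\dots,d/2$ describe translations of a zero-mean, band-limited periodic signal, written in its Fourier basis. Repeated frequencies describe signals with several channels. When all frequencies equal 1, a shift multiplies a vector in $\mathbb C^{d/2}$ by a phase.

A *training set* is a point $(x_1,\dots,x_N)\in\mathbb R^{dN}$, and "almost every" refers to Lebesgue measure. The data vector is $V^0=g_tx_i$, with $i$ and $t$ uniform. Thus $E[V^0]=0$ and

$$F(\theta)=\frac1N\sum_{i=1}^N F(\theta,x_i),$$

where $F(\theta,x)$ is the update for the single case $x$. Shifts act on parameters by $g_t\theta=(g_tW,g_tb,c)$, and $F(g_t\theta,x)=g_tF(\theta,x)$.

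Write $\pi_j=E[H_j^0V^0]$, let $Q$ be the law of $H^0$, and let $R$ be the law of $H^{k-1}$. The data enter eq. 1 only through $(\pi_1,\dots,\pi_m,Q)$, and $F$ is affine in these statistics. The quantity $\sigma_j(g_tx)\,Aw_j\cdot g_tx$ is the $t$-derivative of a periodic function, so

$$Aw_j\cdot\pi_j=0.\tag{2}$$

With $\varphi_j(h)=E[\sigma_j(V)\mid H=h]$, Gaussian integration by parts gives

$$E[H^k_jV^k]=E_R\big[\varphi_j(h)(b+Wh)\big]+E\big[\sigma'(w_j\cdot V^k+c_j)\big]\,w_j.\tag{3}$$

Also $F_b=-(1+\lambda_b)b-WE_R[h]$. Consequently, **at a fixed point, $b$ and all the $\pi_j$ lie in the column space of $W$.**

### 3.4 COUNTING DIMENSIONS

Call a set *tame* if it is a countable union of globally subanalytic sets, and let its dimension be the largest dimension of a piece. We use the following standard facts, which are obtained by applying the dimension theory of subanalytic sets piece by piece (van den Dries and Miller, 1996; van den Dries, 1998, ch. 4).

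A subset of an open set defined by finitely many real-analytic equations and inequalities is tame. Finite intersections and analytic images of tame sets are tame. The zeros of a nonzero analytic function on a connected analytic manifold have positive codimension, and a tame set of positive codimension has measure zero. Finally, let $\phi$ be analytic near a tame set $Z$. If all fibers of $\phi|_Z$ have dimension at most $e$, then $\dim Z\le\dim\phi(Z)+e$. If all nonempty fibers have dimension at least $e$, then $\dim\phi(Z)\le\dim Z-e$.

## 4 EVERY FIXED POINT OF CD IS DEGENERATE

Hidden units $j$ and $l$ are *twins* if

$$(g_tw_j,\,c_j)=\pm(w_l,\,c_l)$$

for some $t$, where we require $t\ne0$ if $j=l$. Thus twins are exact shifted copies up to sign, and a unit with a zero filter is its own twin. Parameters without twins are *twin-free*. The filters are *independent* if the $2m$ vectors $w_1,Aw_1,\dots,w_m,Aw_m$ are linearly independent. When $d\ge2m$, the twin-free parameters with independent filters form an open set of full measure.

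**Theorem 1.** *Let $m\ge6$, $N\ge2p$ and $\lambda,\lambda_b\ge0$, and let the hidden biases be either learned or fixed. For almost every training set, the following hold for all $k\ge1$.*

*(a) CD$_k$ has no twin-free fixed point with independent filters.*

*(b) If $d\ge m^2+4m$, then CD$_k$ has no twin-free fixed point at all.*

The theorem places no bound on the weights and makes no assumption about mixing. Since it concerns the zeros of the update, no choice of learning rates, momentum or invertible preconditioner can restore the missing fixed points.

The proof has three parts. We first reduce the theorem to a comparison between unknowns and equations. We then show that the data can vary the statistics $(\pi,Q)$ freely, subject only to eq. 2. Finally, we show that the equations not involving $\pi$ have no redundancy. This last part is where CD differs from maximum likelihood.

### 4.1 ONE EQUATION TOO MANY

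**Lemma 1.** *Let the circle act linearly on a Euclidean space and on $\mathbb R^q$. Let $\mathcal O$ be an invariant open set, and let $f:\mathcal O\times\mathbb R^d\to\mathbb R^q$ be analytic with $f(g_t\theta,x)=g_tf(\theta,x)$. Let $r(\theta)$ be the dimension of the affine hull of $f(\theta,\mathbb R^d)$. Suppose that $\Theta\subset\mathcal O$ is tame and invariant, contains no point fixed by the whole circle, and satisfies*

$$\dim\{\theta\in\Theta:r(\theta)=r\}\le r\quad\text{for every }r.\tag{4}$$

*If $N\ge2q$, then for almost every $(x_1,\dots,x_N)$ the equation $\sum_if(\theta,x_i)=0$ has no solution in $\Theta$.*

*Proof.* The number $r(\theta)$ is the rank of the analytic matrix $\int_{|x|\le1}\partial_xf\,\partial_xf^\top dx$, so the sets in eq. 4 are tame. Eq. 4 also gives $\dim\Theta\le q$.

Consider the tuples $(\theta,\xi,x_1,\dots,x_N)$ for which $\theta\in\Theta$, $|\xi|=1$, and $\xi\cdot f(\theta,\cdot)$ is nonconstant but has zero gradient at every $x_i$. They form a set of dimension at most

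$$q+(q-1)+N(d-1)<Nd.$$

Discard the null set of training sets that occur in such tuples. For the remaining ones, the derivative of $\sum_if(\theta,x_i)$ with respect to the training set has rank $r(\theta)$ at every $\theta\in\Theta$.

Let $Z_r$ consist of the solutions $(\theta,x_1,\dots,x_N)$ with $\theta\in\Theta$ at which both this rank and $r(\theta)$ equal $r$. For fixed $\theta$, the sum is a submersion into an $r$-dimensional affine space at these points. Its fiber therefore has dimension at most $Nd-r$, and eq. 4 gives $\dim Z_r\le Nd$.

For a fixed training set, the fiber of $Z_r$ is invariant under the circle, so it has dimension at least 1 if it is nonempty. The training sets with a nonempty fiber thus form a set of dimension at most $Nd-1$. ∎

### 4.2 WHAT THE DATA CAN CHANGE

Let $\pi_j(x)$ and $Q(x)$ be the statistics of the single training case $x$.

**Lemma 2.** *Let $(W,c)$ be twin-free. As $x$ ranges over $\mathbb R^d$, the affine hull of $(\pi_1(x),\dots,\pi_m(x))$ is $\prod_j(Aw_j)^\perp$. If the filters are also independent, the affine hull of $(\pi_1(x),\dots,\pi_m(x),Q(x))$ is*

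$$\prod_j(Aw_j)^\perp\times\Big\{Q:\sum_hQ(h)=1\Big\}.$$

*Proof.* An affine relation among the statistics is a function

$$G(v)=\sum_j\sigma_j(v)\,u_j\cdot v+\sum_{I\subseteq\{1,\dots,m\}}\alpha_I\prod_{l\in I}\sigma_l(v),\qquad u_j\perp Aw_j,$$

with real coefficients, such that $\int G(g_tv)\,dt=0$ for all $v$. For the first claim, $\alpha_I=0$ whenever $I\neq\emptyset$. We must show that all coefficients vanish.

Say that unit $l$ *occurs* if $u_l\ne0$, or if $\alpha_I\neq0$ for some $I\ni l$. If no unit occurs, then $G=\alpha_\emptyset=0$. Otherwise, let $j$ be an occurring unit with the longest filter, and put $y=\pi w_j/|w_j|^2$.

The only poles of $\sigma$ in the strip $|\mathrm{Im}\,z|\le\pi$ are $\pm i\pi$, and they are simple with residue 1. Hence the identity $\int G(g_tv)\,dt=0$ extends to complex $v$ with $|\mathrm{Im}\,v|<|y|$. Choose a real $x$ in

$$\mathcal E=\{x:\ w_j\cdot x+c_j=0,\ Aw_j\cdot x=0\},$$

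and set

$$v_\varepsilon=x+i(1-\varepsilon)y,\qquad z_l(t,\varepsilon)=w_l\cdot g_tv_\varepsilon+c_l.$$

Suppose that $z_l(t,0)=\pm i\pi$ for an occurring unit $l$. The imaginary part and the Cauchy–Schwarz inequality give $w_l=\pm g_tw_j$. The real part then gives $c_l=\pm c_j$, with the same sign. Since there are no twins, $l=j$ and $t=0$.

Write $G=\sigma_jG_1+G_0$, where $G_0$ and $G_1$ do not contain $\sigma_j$. By the preceding paragraph, $G_0(g_tv_\varepsilon)$ and $G_1(g_tv_\varepsilon)$ are continuous up to $\varepsilon=0$, and $\sigma(z_j)$ is bounded away from the point $(t,\varepsilon)=(0,0)$. Near that point,

$$z_j-i\pi=-i\pi\varepsilon+\zeta t^2+O(|t|^3+\varepsilon t^2),\qquad \mathrm{Im}\,\zeta=-\frac{\pi|Aw_j|^2}{2|w_j|^2}<0.$$

In particular, $|z_j-i\pi|$ is at least a positive multiple of $\varepsilon+t^2$. Substituting $t=\sqrt\varepsilon\,\tau$ and using dominated convergence, we obtain

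$$0=\lim_{\varepsilon\to0}\sqrt\varepsilon\int G(g_tv_\varepsilon)\,dt=G_1(x+iy)\int_{\mathbb R}\frac{d\tau}{\zeta\tau^2-i\pi}.$$

The last integrand has positive imaginary part, so its integral is nonzero. Therefore, for all $x\in\mathcal E$,

$$u_j\cdot(x+iy)+\sum_{I\ni j}\alpha_I\prod_{l\in I\setminus\{j\}}\sigma_l(x+iy)=0.\tag{5}$$

For the first claim the sum is absent. For the second it is bounded in $x$, because independence gives $|w_l\cdot y|<\pi$ for every occurring $l\neq j$. In both cases $u_j\cdot x$ is bounded on $\mathcal E$. Since $u_j\perp Aw_j$, this forces $u_j=\gamma w_j$ for a real $\gamma$, and the first term of eq. 5 is the constant $\gamma(i\pi-c_j)$.

With independent filters, the numbers $w_l\cdot x$ for $l\ne j$ vary freely on $\mathcal E$. The products in eq. 5 are then linearly independent, so $\alpha_I=0$ whenever $j\in I$ and $|I|\ge2$. In both cases we are left with $\gamma(i\pi-c_j)+\alpha_{\{j\}}=0$, which gives $\gamma=\alpha_{\{j\}}=0$. Thus $j$ does not occur, a contradiction. ∎

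### 4.3 THE EQUATIONS OF THE HIDDEN CHAIN

Suppose that the filters are independent and that $b=W\beta$. Define

$$\Gamma=W^\top W,\qquad\Omega_{jl}=Aw_j\cdot w_l,\qquad a=c+\Gamma\beta,\qquad\kappa=\frac1{1+\lambda_b}.$$

The matrix $\Gamma$ is positive definite and $\Omega$ is skew-symmetric. The hidden vectors form a Markov chain: from $h$, draw $z\sim\mathcal N(a+\Gamma h,\Gamma)$, and then draw independent bits with means $\sigma(z_j)$. Its transition matrix $T$ has positive entries and is an analytic function of $(\Gamma,a)$. We have $R=QT^{k-1}$ and

$$\varphi_j(h)=(Th_j)(h)=\Phi_j\big(a_j+(\Gamma h)_j\big),$$

where $\Phi_j$ is the convolution of $\sigma$ with $\mathcal N(0,\Gamma_{jj})$.

By eqs. 2 and 3, the conditions $F_b=0$, $F_c=0$ and $Aw_j\cdot F_{w_j}=0$ become

$$\beta=-\kappa E_R[h],\tag{6}$$

$$E_Q[h-T^kh]=0\quad\text{(learned)}\qquad\text{or}\qquad c=c^0\quad\text{(fixed)},\tag{7}$$

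$$\sum_l\Omega_{jl}M_{jl}=0\ \text{ for all }j,\qquad\text{where }M_{jl}=E_R[\varphi_j(h)(h_l+\beta_l)].\tag{8}$$

If $R$ were the stationary law of the chain, as in maximum likelihood, then eq. 6 and reversibility would make $M$ symmetric. The $m$ equations in eq. 8 would then sum to zero. For CD, all $3m$ equations count.

**Lemma 3.** *Let $m\ge6$. The solutions $(\Gamma,\Omega,\beta,c,Q)$ of eqs. 6–8, with $\Gamma$ positive definite, $\Omega$ skew-symmetric and $Q$ a strictly positive distribution, form a set of dimension at most $m^2-m+2^m-1$.*

*Proof.* **Step 1: $T$ is invertible.** Give $h$ the law $P(h)\propto\exp(h^\top\Gamma h/2+a\cdot h)$, and draw $z$ as above. The posterior of $h$ is proportional to $e^{h\cdot z}$. Hence $P$ is stationary, and

$$E_P[f\,Tf]=E\big[E[f(h)\mid z]^2\big].$$

The inner expectation is the multilinear extension of $f$ evaluated at $\sigma(z)$, which ranges over $(0,1)^m$. It vanishes identically only if $f=0$, so $T$ is invertible.

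Now fix a set $J$ of hidden units and the values $h_{J^c}$ of the others. On this face of the cube, the functions $\varphi_j$ for $j\in J$ are those of the smaller chain with parameters $(\Gamma_{JJ},\,a_J+\Gamma_{JJ^c}h_{J^c})$. Invertibility of that chain gives

$$1\text{ and }(\varphi_j)_{j\in J}\text{ are linearly independent on every such face.}\tag{9}$$

**Step 2: eliminating $\Omega$.** Let $Y$ be the set of triples $(\Gamma,a,R)$, where $R$ is now any signed measure of total mass 1. Such a triple determines $\beta$ by eq. 6, and then determines $c=a-\Gamma\beta$, $Q=RT^{1-k}$ and $M$, all analytically. Let $X\subset Y$ be defined by eq. 7.

For each $(\Gamma,a)$, eq. 7 consists of $m$ independent affine equations in $R$. For fixed biases they read $a+\kappa\Gamma E_R[h]=c^0$. For learned biases, suppose that $(I-T^k)(u\cdot h)$ is constant. Averaging under $P$ shows that the constant is zero. Positivity of $T$ then makes $u\cdot h$ constant, so $u=0$. Hence $X$ is an affine bundle over a connected base. It is a connected analytic manifold, with

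$$\dim X=\dim Y-m=\tfrac12m(m+1)+2^m-1.$$

As a linear system in $\Omega$, eq. 8 has rank $m-s$, where $s$ is the dimension of the space of $\tau\in\mathbb R^m$ satisfying

$$\tau_jM_{jl}=\tau_lM_{lj}\quad\text{for all }j\ne l.\tag{10}$$

Let $X_s$ be the part of $X$ with this value of $s$ and with $R>0$. We will show that

$$\dim X_s\le\dim X-s.\tag{11}$$

The solutions then have dimension at most $\dim X+\frac12m(m-1)-m$, which is the stated bound. The case $s=0$ is immediate.

**Step 3: the case $s=1$.** If eq. 10 holds with $\tau_1\ne0$, then

$$\Delta:=M_{12}M_{23}M_{31}-M_{21}M_{32}M_{13}=0.$$

The labels are arbitrary, so it suffices to show that $\Delta$ does not vanish identically on $X$.

Let $\Gamma$ be the identity except for $\Gamma_{12}=\Gamma_{21}=1/2$. The pair $(h_1,h_2)$ and the remaining units then evolve independently. For learned biases, take any $a$ and let $R=P$. For fixed biases, take $R$ uniform and solve eq. 7 for $a$. Either choice is a point of $X$ at which $h_1$ and $h_2$ are nonnegatively correlated. Since $\varphi_1$ is strictly increasing in both, $M_{12}\ge\mathrm{Cov}_R(\varphi_1,h_2)>0$.

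Let $\eta$ be a signed measure of mass zero on the values of $(h_1,h_2)$, and add to $R$ the measure

$$\eta\otimes(\delta_1-\delta_0)\otimes\delta_0\otimes\dots\otimes\delta_0.$$

This changes no expectation of a function of $(h_1,h_2)$ or of a function of $(h_3,\dots,h_m)$. We therefore remain in $X$, and $\beta$, $M_{12}$ and $M_{21}$ are unchanged. Let $\gamma>0$ be the increment of $\varphi_3$ as $h_3$ goes from 0 to 1. For $j=1,2$, the entry $M_{j3}$ changes by $\eta(\varphi_j)$ and $M_{3j}$ changes by $\gamma\eta(h_j)$. The part of $\Delta$ that is quadratic in $\eta$ is

$$\gamma\big[M_{12}\,\eta(\varphi_2)\,\eta(h_1)-M_{21}\,\eta(h_2)\,\eta(\varphi_1)\big].$$

All four linear forms are nonzero. If this expression vanished identically, unique factorization would make $\eta(h_1)$ proportional to $\eta(h_2)$ or to $\eta(\varphi_1)$. But neither $h_2$ nor $\varphi_1$ is a function of $h_1$ alone. This proves eq. 11 for $s=1$.

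**Step 4: the cost of zeros in $M$.** Let $J$ and $K$ be disjoint sets of units, and let $i\in J$. We claim that the conditions

$$R>0,\qquad M_{jl}=0\ \ (j\in J,\ l\notin J),\qquad M_{ji}=0\ \ (j\in K)$$

define a subset of $Y$ of codimension at least

$$|J|(m-|J|)+|K|.\tag{12}$$

Split this subset according to $K_0=\{j\in K:\Gamma_{ji}=0\}$. These equations remove $|K_0|$ dimensions from $\Gamma$.

Next fix $\Gamma$ and $a_J$, and vary $R$ by measures that have mass zero on each face with $h_{J^c}$ fixed. This preserves $\beta_l$ for $l\notin J$. By eq. 9, it changes the integrals of the $\varphi_j$, $j\in J$, over the individual faces by arbitrary amounts. The functions $h_l+\beta_l$, $l\notin J$, are linearly independent, so the map $R\mapsto(M_{jl})_{j\in J,\,l\notin J}$ is a submersion. Its vanishing removes $|J|(m-|J|)$ dimensions from $R$, and it does not involve $a_j$ for $j\in K$.

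Finally fix $\Gamma$ and $R$, and let $j\in K\setminus K_0$. The entry

$$M_{ji}=\sum_hR(h)(h_i+\beta_i)\,\Phi_j\big(a_j+(\Gamma h)_j\big)$$

is an analytic function of $a_j$ alone. Distinct translates of $\Phi_j$ are linearly independent, because the Fourier transform of $\Phi_j'$ is nonzero near the origin. Since $\Gamma_{ji}\neq0$, all maximizers of $(\Gamma h)_j$ have the same value of $h_i$. Since $R>0$ and $-1<\beta_i<0$, their total coefficient is nonzero. Thus $M_{ji}=0$ confines $a_j$ to a discrete set. Adding the three counts gives eq. 12.

**Step 5: the case $s\ge2$.** Join $j$ and $l$ by an edge when both $M_{jl}$ and $M_{lj}$ are nonzero. On a connected component $C$, a solution of eq. 10 is determined by one entry, and it is either zero or nowhere zero. In the latter case, eq. 10 forces $M_{jl}=0$ for all $j\in C$ and $l\notin C$. Hence there are $s$ disjoint nonempty sets $C_1,\dots,C_s$ with this vanishing property.

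We apply eq. 12 with $J$ a union of some of these sets and $K$ the union of the others.

- If some set has size between 2 and $m-2$, let it be $J$. The codimension is at least $2(m-2)+s-1$.
- If two sets are singletons, let $J$ be their union. The codimension is at least $2(m-2)+s-2$.
- Otherwise $s=2$ and the sizes are 1 and $m-1$. Let $J$ be the singleton. The codimension is at least $2m-2$.

For $m\ge6$, each bound is at least $m+s$. Since $\dim X=\dim Y-m$, this proves eq. 11. ∎

### 4.4 PROOF OF THEOREM 1

There are countably many values of $k$, so we may fix one.

For part (a), apply Lemma 1 to $F(\theta,x)$ on the open set where $W$ has rank $m$. The function $F$ is analytic there, since its Gaussian integrals can be written against the nondegenerate density of $W^\top V+c$. Let $\Theta$ consist of the twin-free parameters with independent filters and $b=W\beta$ for which eqs. 6–8 have a strictly positive solution $Q$. This set is tame and invariant, and it contains every fixed point that we wish to exclude.

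For fixed $(\Gamma,\Omega,\beta,c)$, eqs. 6–8 are affine in $Q$. Let $\rho$ be their rank on the measures of mass 1. By Lemma 2, the component of each $F_{w_j}$ in $(Aw_j)^\perp$ can be varied independently of $Q$ within the affine hull. The remaining components of $F$ depend on the data only through $Q$. Hence

$$r(\theta)=m(d-1)+\rho.$$

A system of rank $\rho$ that has a positive solution has a $(2^m-1-\rho)$-dimensional set of them. By Lemma 3, the corresponding tuples $(\Gamma,\Omega,\beta,c)$ form a set of dimension at most $m^2-m+\rho$.

Independence lets us prescribe $W^\top\delta W$ and $(AW)^\top\delta W$ arbitrarily. So $W\mapsto(\Gamma,\Omega)$ is a submersion, with fibers of dimension $md-m^2$. The points of $\Theta$ with rank $\rho$ therefore have dimension at most

$$(m^2-m+\rho)+(md-m^2)=m(d-1)+\rho.$$

This is eq. 4, and part (a) follows.

Part (b) follows from part (a), the last observation of section 3.3, and the next lemma.

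**Lemma 4.** *Let $m\ge1$, $d\ge m^2+4m$ and $N\ge2md$. For almost every training set, there is no twin-free $(W,c)$ whose filters fail to be independent and for which every $\pi_j$ lies in the column space of $W$.*

*Proof.* For a unit vector $(\alpha,\alpha')\in\mathbb R^{2m}$, the equation $\sum_j(\alpha_jI+\alpha'_jA)w_j=0$ imposes $d$ independent conditions on $W$, because at least one of the matrices is invertible. The matrices $W$ whose filters are not independent thus have dimension at most $md-d+2m-1$.

Apply Lemma 1 to

$$f(W,c,B;x)=(\pi_1(x),\dots,\pi_m(x))-WB,$$

where $B$ is an $m\times m$ matrix on which shifts act trivially. Let $\Theta$ consist of the twin-free triples whose filters are not independent. Lemma 2 gives $r=m(d-1)$ on $\Theta$, and

$$\dim\Theta\le(md-d+2m-1)+m+m^2\le m(d-1).\qquad∎$$

### 4.5 COMPARISON WITH MAXIMUM LIKELIHOOD

One might suspect that stationary data force twins on every learning rule. The next result shows that they do not. By the *likelihood flow* we mean gradient ascent on the average log likelihood with the same decay terms. Its update is eq. 1 with $R$ replaced by the model's hidden marginal.

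**Theorem 2.** *Let $m\ge6$ and $d\ge m^2+4m$, let some frequency be even, and let the hidden biases be learned. Fix $k$ and $\lambda_b\geq0$. There exist $\lambda>0$, a nonempty open set of training sets, and a compact set $\mathcal K$ of twin-free parameters with nonempty interior, such that neither flow leaves $\mathcal K$. The likelihood flow converges from every point of $\mathcal K$. For almost every one of these training sets, the speed of the CD flow is bounded away from zero on $\mathcal K$.*

*Proof.* For a data distribution $D$ and a number $\lambda_0>0$, define the single-unit objective

$$\Psi(u,c)=E_D\log\frac{1+e^{u\cdot V+c}}{1+e^c}-\frac{\lambda_0}2|u|^2.$$

First let $D_0$ be uniform on the unit ball. By symmetry, the expectation equals

$$\frac12E_{D_0}\log\frac{\cosh c+\cosh(u\cdot V)}{\cosh c+1},$$

which is strictly decreasing in $|c|$ for $u\ne0$. At $c=0$, the objective $\Psi_0$ is an analytic function of $|u|$ that tends to $-\infty$, and it takes positive values if $\lambda_0$ is small. Hence there is a sphere $\Sigma=\{|u|=r_0,\ c=0\}$, with $r_0>0$, on which $\Psi_0$ is constant and strictly larger than at all other nearby points.

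Choose $e_1,\dots,e_m$ of length $r_0$, each with a nonzero component in every plane, and with pairwise different lists of component lengths. No shift equals $-I$, because the frequencies are coprime and one is even. Thus the units $(g_{t_j}e_j,0)$ are twin-free for all $t_1,\dots,t_m$. Take small open neighborhoods $O_j$ of these $m$ orbits such that $\prod_j\overline O_j$ is twin-free and no boundary $\partial O_j$ meets an orbit of any $(\pm e_l,0)$.

Replace $D_0$ by $(1+\varepsilon f)D_0$, where $f$ is bounded, even, shift-invariant and of mean zero. This adds $\varepsilon\Psi_1$ to the objective, and on $\Sigma$,

$$\Psi_1(u,0)=E_{D_0}\big[f(V)\log\cosh(u\cdot V/2)\big].$$

Every Taylor coefficient of $\log\cosh$ of positive even degree is nonzero. The functions $u\mapsto\log\cosh(u\cdot v/2)$, $|v|<1$, therefore span a dense subspace of the even continuous functions on the sphere. Smoothing in $v$ and averaging over signs and shifts shows that $\Psi_1$ can approximate any even shift-invariant continuous function on $\Sigma$, up to an additive constant. We approximate minus the distance to the orbits of the $\pm e_j$. For small $\varepsilon$, compactness then gives

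$$\Psi(e_j,0)>\max_{\partial O_j}\Psi\qquad\text{for all }j.$$

By the uniform law of large numbers, these inequalities also hold for some training set with $N\ge2p$. From now on $\Psi$ refers to that training set. For each $j$, choose a regular value $\ell_j$ of $\Psi$ strictly between the two sides.

Multiply the training set by a large number $s$, put $\lambda=s^2\lambda_0$ and $u_j=sw_j$, and define

$$\mathcal K=\big\{\theta:\ (u_j,c_j)\in\overline O_j,\ \ \Psi(u_j,c_j)\ge\ell_j\text{ for all }j,\ \ |b|\le C/s\big\},$$

where $C$ exceeds the largest possible value of $\sum_j|u_j|$. On $\mathcal K$, eq. 3 is $O(1/s)$ whatever $R$ is. Both flows therefore satisfy

$$\dot u_j=s^2\nabla_u\Psi+O(1),\qquad\dot c_j=\partial_c\Psi+O(1/s).$$

Completing a square gives $\frac d{dt}\Psi(u_j,c_j)\ge|\nabla\Psi|^2-O(1/s)$. For large $s$, this is positive wherever $\Psi(u_j,c_j)=\ell_j$. Also, $\dot b=-(1+\lambda_b)b-WE_R[h]$ points strictly inward when $|b|=C/s$. Hence neither flow leaves $\mathcal K$. These strict inequalities persist, with the same $\mathcal K$ and $\lambda$, for all nearby training sets.

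A bounded trajectory of an analytic gradient flow converges (Łojasiewicz, 1984), which gives the claim about the likelihood. By Theorem 1(b), for almost every training set $F$ has no zero on the compact set $\mathcal K$. ∎

## 5 WHEN THE TRIVIAL FIXED POINT IS THE ONLY ONE

Twins need biases of equal magnitude, so fixing the hidden biases at different magnitudes prevents two units from being twins. If all frequencies equal 1, a nonzero filter also differs from all of its proper shifts. In this setting we can determine the entire set of fixed points. Let $C=E[V^0V^{0\top}]$.

**Theorem 3.** *Let all frequencies equal 1, and let $m\ge6$, $d\ge m^2+4m$, $N\ge2p$, $\lambda\ge0$ and $\lambda_b>0$. Fix the hidden biases so that $|c_1|,\dots,|c_m|$ are distinct and nonzero. For almost every training set and every $k$, the only fixed point of CD$_k$ is $W=0$, $b=0$. If moreover*

$$\sigma'(c_1)\,(\|C\|-1)>\lambda+1,\tag{13}$$

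*then this point is unstable, and the CD flow fails to converge from almost every initial $(W,b)$.*

The biases may be arbitrarily small. Eq. 13 asks only that the data have a direction of large variance.

### 5.1 THE FORMAL PROOF

Take a training set for which Theorem 1 holds and for which Lemma 4 holds for every number of hidden units up to $m$. At a fixed point, let $I=\{j:w_j\ne0\}$. The units in $I$ are twin-free, so by Theorem 1(b) some unit $j$ lies outside $I$.

For this unit, $0=F_{w_j}=-\sigma(c_j)E[V^k]$, so $E[V^k]=0$. Then $F_b=0$ and $\lambda_b>0$ give $b=0$, and hence

$$0=E[V^k]=\sum_{l\in I}E_R[h_l]\,w_l.$$

The coefficients are positive. If $I$ were nonempty, its filters would be linearly dependent, while their statistics $\pi_l$ would lie in their span. This contradicts Lemma 4. Therefore $W=0$. Conversely, the origin is a fixed point because $E[V^0]=0$.

Linearizing eqs. 1 and 3 at the origin shows that the Jacobian of $F$ in $(W,b)$ is the symmetric operator with quadratic form

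$$\sum_jw_j^\top\big(\sigma'(c_j)(C-I)-\lambda I\big)w_j-|b+W\sigma(c)|^2-\lambda_b|b|^2,\tag{14}$$

where $\sigma(c)$ is taken entrywise. Let $w_1$ be a leading eigenvector of $C$, and let the other filters and $b$ be zero. Under eq. 13 the form is then positive, so the Jacobian has a positive eigenvalue.

By the center-stable manifold theorem (Shub, 1987), every trajectory converging to such a fixed point eventually lies in a fixed submanifold of positive codimension. The initial points of these trajectories lie in countably many diffeomorphic preimages of that submanifold, so they form a null set. ∎

### 5.2 APPLICATION TO BINARY RESTRICTED BOLTZMANN MACHINES

Binary data have no continuous symmetry. However, the conclusion of Theorem 3 survives small perturbations, and a block of binary units can approximate a Gaussian one. We code the visible units as $\pm1$, so that

$$P(V,H)\propto\exp(V^\top WH+V^\top b+H^\top c),\qquad V\in\{-1,1\}^n,\ H\in\{0,1\}^m.$$

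The update is still eq. 1. A training set is now an ordinary finite list of binary vectors, with no augmentation.

**Theorem 4.** *Let $m\ge6$, $k\ge1$ and $\lambda=\lambda_b>3(m+1)$, and fix hidden biases with distinct nonzero magnitudes. There exist $n$ and a binary training set for which the only fixed point of CD$_k$ is $W=0$, $b=0$, and the CD flow fails to converge from almost every initial $(W,b)$. Every maximizer of the regularized likelihood has $W\ne0$. The same holds for all mean-zero data distributions sufficiently close to this one.*

*Proof.* Take a Gaussian instance of Theorem 3 that satisfies eq. 13, and call its data distribution $D$. We may assume that eq. 14 is nonsingular, since its determinant is a polynomial in the training set that is nonzero when all $x_i=0$.

Let $n=dL$, divide the visible units into $d$ blocks of size $L$, and let $U\in\mathbb R^d$ be the vector of block sums divided by $\sqrt L$. The distribution $D$ is compactly supported and symmetric under a change of sign. We can therefore choose binary training sets that are invariant under $V\mapsto-V$ and under permutations within blocks, and for which $U$ is uniformly bounded and converges in law to $D$ as $L\to\infty$.

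*Fixed points are constant on blocks.* For two units $i,i'$ in one block, put

$$\delta=|b_i-b_{i'}|+\sum_j|W_{ij}-W_{i'j}|.$$

Exchanging $V_i$ and $V_{i'}$ changes $\sigma_j(V)$ by at most $\delta/2$. Hence $|E[\sigma_j(V)(V_i-V_{i'})]|\le\delta/2$ under any law invariant under the exchange, including the data law. The product law $P(V\mid H)$ is within total variation $\delta/2$ of an invariant law, so for $V^k$ the same expectation has absolute value at most $\delta/2+2\delta$.

At a fixed point, this gives $\lambda|W_{ij}-W_{i'j}|\le3\delta$, and likewise $\lambda|b_i-b_{i'}|\le3\delta$. Summing yields $\lambda\delta\le3(m+1)\delta$, so $\delta=0$.

*The restricted update converges to the Gaussian one.* The block-constant parameters form an invariant subspace. We use the block values multiplied by $\sqrt L$ as its coordinates, and again call them $(W,b)$. The restricted update $F_L$ is eq. 1 with $U$ in place of $V$.

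Given $H=h$, the law of $U$ is that of normalized sums of fair signs, tilted by $e^{\mu\cdot U}$ with $\mu=b+Wh$. The untilted laws converge to $\mathcal N(0,I)$ and have uniformly sub-Gaussian tails. Therefore $F_L$ and its first derivatives converge to those of the Gaussian update $F$, uniformly on compact sets.

*Only the origin remains.* The tilted mean of each $U_i$ is $\sqrt L\tanh(\mu_i/\sqrt L)$, and its variance is at most 1. So $E[|U|\mid h]\le|\mu|+\sqrt d$. Let $B$ bound $|U|$ on the data. At a zero of $F_L$, the quantity $\Lambda=|b|+\sum_j|w_j|$ satisfies

$$\lambda\Lambda\le(m+1)(B+\Lambda+\sqrt d).$$

The zeros of $F_L$ are thus uniformly bounded, and they must approach the only zero of $F$, which is the origin. The Jacobian of $F$ is invertible there, so for large $L$ the map $F_L$ is injective on a ball whose radius does not depend on $L$. Since $F_L(0)=0$, it has no other zero. Its Jacobian retains an eigenvalue with positive real part, and nonconvergence follows as in section 5.1.

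On the block-constant subspace, the Hessian of the regularized log likelihood at the origin is eq. 14 with $C=E[UU^\top]$. For large $L$, the origin is therefore not a maximizer. Since $b=0$ is optimal when $W=0$, every maximizer has $W\neq0$.

Finally, fix such an $L$. For all data distributions, the fixed points lie in one ball, because the unregularized update is bounded. The update and its derivatives depend continuously on the distribution, and the origin is a fixed point whenever the mean is zero. The full Jacobian there is eq. 14 with $C=E[VV^\top]$. On the complement of the block-constant vectors, exchangeability bounds the eigenvalues of this $C$ by 2, so the form is negative definite on the corresponding parameters. The full Jacobian is thus invertible, and all the conclusions persist for nearby mean-zero distributions. ∎

## 6 DISCUSSION AND CONCLUSIONS

The bias of CD is often pictured as a small displacement of the maximum likelihood solution. We have shown that on stationary data this picture is wrong for solutions whose filters are in general position. For almost every training set CD has no such fixed point, however long its chain. In the settings of Theorems 3 and 4, the fixed point supplied by a general existence argument can only be the trivial one, and a run that converges has learned no features.

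Our results have limits. They concern at least six hidden units, and they say nothing about models with $m>d/2$ or about decay on the hidden biases. The binary result holds on an open set of mean-zero distributions, with fixed hidden biases and a $\pm1$ coding, and is not a statement about almost all binary data. We also give no quantitative lower bound on the speed of the motion. It may be slow, and a pure shift of all the filters leaves the likelihood unchanged, so nonconvergence is compatible with the practical success of CD. Two questions remain open: which arrangements of twins can be at rest, and when CD converges up to a moving shift.

## References

Carreira-Perpiñán, M. and G. Hinton (2005). On contrastive divergence learning. In *Artificial Intelligence and Statistics*.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana 10*(3), 507–555.

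Field, M. (1980). Equivariant dynamical systems. *Transactions of the American Mathematical Society 259*(1), 185–205.

Fruchart, M., R. Hanai, P. Littlewood, and V. Vitelli (2021). Non-reciprocal phase transitions. *Nature 592*, 363–369.

Glaser, P., K. H. Huang, and A. Gretton (2024). Near-optimality of contrastive divergence algorithms. In *Advances in Neural Information Processing Systems 37*.

Hinton, G. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation 14*(8), 1771–1800.

Hinton, G. and R. Salakhutdinov (2006). Reducing the dimensionality of data with neural networks. *Science 313*, 504–507.

Jiang, B., T.-Y. Wu, Y. Jin, and W. H. Wong (2018). Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics 46*(6A), 3067–3098.

Karakida, R., M. Okada, and S. Amari (2016). Dynamical analysis of contrastive divergence learning: Restricted Boltzmann machines with Gaussian visible units. *Neural Networks 79*, 78–87.

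Krupa, M. (1990). Bifurcations of relative equilibria. *SIAM Journal on Mathematical Analysis 21*(6), 1453–1486.

Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. In *Seminari di Geometria 1982–1983*, Università di Bologna, pp. 115–117.

MacKay, D. (2001). Failures of the one-step learning algorithm. Technical note, University of Cambridge.

Schulz, H., A. Müller, and S. Behnke (2010). Investigating convergence of restricted Boltzmann machine learning. In *NIPS Workshop on Deep Learning and Unsupervised Feature Learning*.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science 12*, 553–583.

Süleymanoğlu, G. C. (2026). Thermodynamic regulation of finite-time Gibbs training in energy-based models: A restricted Boltzmann machine study. arXiv:2603.02525.

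Sutskever, I. and T. Tieleman (2010). On the convergence properties of contrastive divergence. In *Artificial Intelligence and Statistics*, JMLR W&CP 9, pp. 789–795.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal 84*(2), 497–540.

Yuille, A. (2004). The convergence of contrastive divergences. In *Advances in Neural Information Processing Systems 17*.
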